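# The Reach of Tension Bounds for Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhakaran and Prabhakaran bounded information complexity from below by the displacement that a function's output causes in the tension region of the inputs. Their bound has a one-, a two- and a three-dimensional form. We ask what these can prove when the inputs may be arbitrarily correlated. For Boolean functions and a fixed error probability in $(0,1/2)$, we show that even the three-dimensional bound is $O(\mathrm{IC}^\times+1)$ on every distribution. Here $\mathrm{IC}^\times$ is the largest information complexity under a *product* distribution, for protocols with error at most $1/3$ on every input. As consequences, the best tension bound for set disjointness is $\Theta(\sqrt n)$, and some functions of discrepancy $2^{-\Omega(n)}$ have only constant tension bounds.

Correlation nevertheless helps. Allowing the inputs to include side information that the function ignores, we characterize the best one-dimensional bound within two bits, and the best two-dimensional bound up to multiplicative and additive constants. Both are pseudotranscript information complexities under product distributions, the first with average error and the second with worst-case error. For point–line incidence over $\mathbb F_{2^n}$, the first is $O(1)$ and the second is $\Theta(n)$.

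## 1 Introduction

Information complexity is defined by an optimization over interactive protocols. Prabhakaran and Prabhakaran [PP14b] gave a lower bound on it that depends only on the joint distribution of the inputs and the output. It compares the *tension region* of the inputs with that of the inputs together with the output. For independent inputs, they showed that small discrepancy forces these regions far apart.

The bound itself needs no independence, and much of its structure is invisible without correlation: independent inputs have a trivial tension region. To our knowledge, however, it has been evaluated only for independent inputs. In this work we ask what it can prove when the input distribution is chosen as favorably as possible.

**What is a tension bound?** The tension region of $(A;B)$ is a subset of $\mathbb R_+^3$. Appending an output bit $Z$ to both variables changes the region, and there are three ways to measure the change.

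- The *one-dimensional* bound is the increase in Wyner tension, a single number read off the region.
- The *two-dimensional* bound is the least translation that carries the old region's section at $r_3=0$ into the new one.
- The *three-dimensional* bound requires one translation to do this for all sections $r_3=c$.

Fix a Boolean function $f$ and an error $\epsilon\in(0,1/2)$. We write $\mathsf T_1(f)\le\mathsf T_2(f)\le\mathsf T_3(f)$ for the best lower bounds obtainable in these three ways, over all input distributions. The parties may also hold side information that $f$ ignores, which amounts to repeating rows and columns of its matrix.

### 1.1 Overview of Results and Techniques

We compare these quantities with three measures that involve only product distributions. The measure $\mathrm{IC}^\times$ is the largest information complexity under a product distribution, for protocols with error at most $1/3$ on *every* input. Replacing protocols by the pseudotranscripts of [PP16] gives $\mathrm{pIC}^\times$. Asking instead for *average* error at most $\epsilon$ gives $\mathrm{pIC}^\times_{\rm avg}$. There are two main results, with constants depending only on $\epsilon$.

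1. No tension bound goes beyond product distributions with worst-case error (Theorem 1):
$$\mathsf T_3(f)=O(\mathrm{IC}^\times(f)+1).$$
2. The first two bounds have the following characterizations (Corollary 3):
$$\mathrm{pIC}^\times_{\rm avg}(f)-2\le \mathsf T_1(f)\le \mathrm{pIC}^\times_{\rm avg}(f),\qquad \mathsf T_2(f)+1=\Theta(\mathrm{pIC}^\times(f)+1).$$

Section 5 applies these results to three functions on $O(n)$-bit inputs, each of randomized communication complexity $\Theta(n)$.

| Function | $\mathsf T_1$ | $\mathsf T_2$ and $\mathsf T_3$ |
|---|---|---|
| Point–line incidence over $\mathbb F_{2^n}$ | $O(1)$ | $\Theta(n)$ |
| The sign-rank-3 function of [HHL22] | $O(1)$ | $O(1)$ |
| Set disjointness | $O(\sqrt n)$ | $\Theta(\sqrt n)$ |

It was suggested in [PP14b] that two dimensions might give stronger bounds than one. The first row shows that the gain can be as large as possible. The function in the second row has discrepancy $2^{-\Omega(n)}$, so the discrepancy theorem of [PP14b] does not extend to correlated inputs, for any of the three bounds.

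Our upper bounds hold with or without side information. The general lower bound on $\mathsf T_2$ uses it, with no limit on its length; for incidence, $O(n)$ bits suffice. We do not treat zero error or non-Boolean outputs. We also leave open whether $\mathsf T_3+1=O(\mathsf T_2+1)$: in general we only place $\mathsf T_3$ between $\mathrm{pIC}^\times$ and $\mathrm{IC}^\times$, up to constants.

#### Correlated vs. Independent Inputs

Appending a bit raises the third tension coordinate, a mutual information, by at most two. Now run, on correlated inputs, a protocol designed for the product of their marginals, and abort it if it becomes expensive. If it usually finishes, it makes progress towards computing the bit. If it usually aborts, its transcript distinguishes the inputs from independent ones. Such a transcript must use up mutual information, and we arrange that it uses up enough to pay for appending the bit without computing it. In both cases the first two coordinates grow by little.

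#### One Dimension vs. Two

A one-dimensional bound tests a single point of the tension region, so the errors in $Z$ can be adapted to that point. A two-dimensional bound tests the same $Z$ at many points. We exploit this by giving Alice a point and Bob a line through it. To make these conditionally independent, one must reveal the point or the line, and different boundary points of the region force different choices.

We attach a bit that Alice can read once the line is revealed, but that stays hidden when only the point is. Conditioned on this bit being 1, the inputs to $f$ are independent. Revealing the line therefore yields a cheap pseudotranscript for a product distribution. Revealing the point shows that $Z$ hardly depends on the hidden bit. So the pseudotranscript must be accurate even on inputs that are very rare under the product distribution.

### 1.2 Related Work

The tension region is from [PP14a], and the bounds studied here are from [PP14b]. A refinement by at most two bits was evaluated for equality on independent inputs in [RRP16]. Pseudotranscripts were introduced in [PP16]. That paper notes their connection with Wyner tension for independent inputs, which is our lower bound on $\mathsf T_1$, and leaves the general relationship for future work.

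Product and general distributions are known to differ greatly in communication complexity [BFS86, She10, BGK15], and incidence is easy on average under product distributions because of its small VC dimension [KNR99]. Disjointness has complexity $\Theta(n)$ in general (see [Raz92]) and $\Theta(\sqrt n)$ under product distributions [BFS86, BGK15, HMST26]. We need a version of the latter upper bound that never errs.

Several of our tools are borrowed. Lemma 1 is a form of the inequality used to study interactive independence testing in [HLPS19]; see also [KRV18] for rectangle partitions. Lemma 2 uses the slicing idea of [PP14b]. Smoothing a protocol is from [BBCR13], and passing to worst-case error by minimax is from [Bra12]. The point–line pair is a classical example in the study of common information [Muc98]. We also use Bernoulli factories [NP05, Hub16].

## 2 Preliminaries

**Notation.** Logarithms are to base 2, and $A-Q-B$ means $I(A;B|Q)=0$. Throughout, $f:\mathcal X\times\mathcal Y\to\{0,1\}$ has a finite domain, $\epsilon\in(0,1/2)$ is fixed, and implicit constants may depend on $\epsilon$. For distributions $P,R$, the negative part of $\log(P/R)$ has $P$-expectation less than 1. Markov's inequality thus gives
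$$\Pr\nolimits_P[P/R>2^K]\le (D(P\|R)+1)/K.\tag{1}$$

**Pseudotranscripts.** A *pseudotranscript* $M$ is a channel from $\mathcal X\times\mathcal Y$ to a countable set, of the form $p(m|x,y)=a_m(x)b_m(y)$ with $a_m,b_m\ge0$. Each value $m$ has an output bit. In Section 3 we also allow the output $\bot$. We write $\mathrm{err}_M(x,y)$ for the probability of the output $1-f(x,y)$. The *cost* $I_\mu(M)$ is $I(XY;M)$ for $(X,Y)\sim\mu$.

Protocol transcripts are pseudotranscripts. So is a sequence of pseudotranscripts, each chosen according to the earlier values. If a construction is undefined or fails to halt on some input, we complete it by announcing that input and its $f$-value with the missing probability.

If $(X,Y)\sim\nu$ are independent and $X-M-Y$, then $M$ is a pseudotranscript. Indeed, on the support of $\nu$,
$$p(m|x,y)=\pi(m)\,\alpha_m(x)\,\beta_m(y),\tag{2}$$
where $\pi$ is the law of $M$, $\alpha_m(x)=p(x|m)/p(x)$ and $\beta_m(y)=p(y|m)/p(y)$. Conversely, every pseudotranscript has this form under a product distribution.

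**Complexity under product distributions.** With $\nu$ ranging over product distributions, define
$$\mathrm{pIC}^\times_{\rm avg}(f)=\sup_\nu\ \inf_{M:\ \mathbb E_\nu \mathrm{err}_M\le\epsilon}I_\nu(M),\qquad \mathrm{pIC}^\times(f)=\sup_\nu\ \inf_{M:\ \max \mathrm{err}_M\le 1/3}I_\nu(M).$$
The definition of $\mathrm{IC}^\times(f)$ is that of $\mathrm{pIC}^\times(f)$, with $M$ restricted to transcripts of finite private-coin protocol trees with labeled leaves. The majority of $t$ independent copies of $M$ has cost at most $tI_\nu(M)$. So the constant $1/3$ matters only up to constant factors.

**Sources.** A *source* is a pair of finite random variables $A=(X,U)$ and $B=(Y,V)$, with $(X,Y)\in\mathcal X\times\mathcal Y$. Pseudotranscripts act on $(X,Y)$ only.

**Lemma 1.** *Run $M$ on a source. Let $\mu$ be the law of $(X,Y)$, let $\nu$ be the product of its marginals, and let $p_M^\mu,p_M^\nu$ be the corresponding laws of $M$. Then*
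$$I(A;B)-I(A;B|M)\ge D(p^\mu_M\|p^\nu_M),\qquad I(A;M|B)+I(B;M|A)\le I_\mu(M).$$

*Proof.* Apply the channel to both $p_{AB}$ and $p_Ap_B$. By the chain rule, $I(A;B)$ is $D(p^\mu_M\|p^\nu_M)$ plus the expected divergence between the two posteriors. The second posterior is a product distribution, so this expectation is at least $I(A;B|M)$. The other inequality follows from the identity $I(A;M|B)+I(B;M|A)=I(AB;M)+I(A;B|M)-I(A;B)$. ∎

**Rectangles.** The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\nu$ be a product distribution and $\sigma$ a distribution on its support. Let $0<\kappa\le1$ and $b>0$, and suppose $\sigma(R)\ge\kappa\nu(R)-2^{-b}$ for every rectangle $R$. Then for every pseudotranscript $M$ and every set $E$,*
$$\Pr\nolimits_\sigma[M\in E]\ge\kappa\Pr\nolimits_\nu[M\in E]-(3I_\nu(M)+9)/b.$$

One instance will be used twice. Let $S(1),\dots,S(N)$ be bits of mean $p$, no two positively correlated, and let $J$ be an independent uniform index. Let $\nu$ be the law of $(S,J)$, and $\sigma$ its law given $S(J)=1$. For $R=\mathcal S\times\mathcal J$, Cauchy–Schwarz gives
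$$\sigma(R)-\nu(R)=\frac1{pN}\,\mathbb E\Big[\mathbf 1_{\mathcal S}(S)\sum_{j\in\mathcal J}(S(j)-p)\Big]\ge-(pN)^{-1/2}.\tag{3}$$

### 2.1 Tension

For $c\ge0$, the section of the tension region at height $c$ is
$$\mathfrak T_c(A;B)=\{(r_1,r_2):\exists Q,\ I(A;Q|B)\le r_1,\ I(B;Q|A)\le r_2,\ I(A;B|Q)\le c\}.$$
By Carathéodory's theorem, countable $Q$ gives the same region as finite $Q$, and the optima over auxiliary variables used below are attained. The Wyner tension $T_{\sf Wyn}(A;B)$ is the minimum of $r_1+r_2$ on $\mathfrak T_0(A;B)$.

For a bit $Z$ jointly distributed with a source, and with $(r_1,r_2)$ ranging over $\mathbb R_+^2$, put
$$\begin{aligned}
\tau_1&=T_{\sf Wyn}(AZ;BZ)-T_{\sf Wyn}(A;B),\\
\tau_2&=\inf\{r_1+r_2:(r_1,r_2)+\mathfrak T_0(A;B)\subseteq\mathfrak T_0(AZ;BZ)\},\\
\tau_3&=\inf\{r_1+r_2:(r_1,r_2)+\mathfrak T_c(A;B)\subseteq\mathfrak T_c(AZ;BZ)\text{ for all }c\ge0\}.
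\end{aligned}$$
It is shown in [PP14b] that $\tau_1\le\tau_2\le\tau_3$, and that $\tau_3$ is at most the internal information cost of any protocol with common output $Z$. Define
$$\mathsf T_d(f)=\sup_{(A,B)}\ \inf_{Z:\ \Pr[Z\ne f(X,Y)]\le\epsilon}\tau_d.$$
A protocol that ignores $U,V$ has $I(A;M|B)\le I(X;M|Y)$, and likewise for Bob. Bounds proved with side information are therefore valid for $f$ itself.

We shall use three consequences of the chain rule, and their versions with $A,B$ exchanged:
$$I(A;Q|B)-1\le I(AZ;Q|BZ)\le I(A;Q|B)+H(Z|Q),\tag{4}$$
$$I(AZ;BZ|Q)=H(Z|Q)+I(A;B|QZ)\le I(A;B|Q)+2H(Z|Q).\tag{5}$$
In particular, $AZ-Q-BZ$ holds exactly when $A-Q-B$ and $H(Z|Q)=0$.

## 3 Bounding Tension Using Independent Inputs

**Theorem 1.** *For every Boolean $f$ and fixed $\epsilon\in(0,1/2)$,*
$$\mathsf T_1(f)\le\mathrm{pIC}^\times_{\rm avg}(f),\qquad \mathsf T_2(f)=O(\mathrm{pIC}^\times(f)+1),\qquad \mathsf T_3(f)=O(\mathrm{IC}^\times(f)+1).$$
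*The last two bounds hold at every source when $Z$ is $f(X,Y)$ flipped independently with probability $\epsilon$.*

*Proof.* Fix a source.

**One dimension.** Let $Q$ attain $T_{\sf Wyn}(A;B)$. Given $Q=q$, the inputs $X,Y$ are independent. Run a nearly optimal pseudotranscript $M$ of average error at most $\epsilon$ for this product distribution, and let $Z$ be its output. By Lemma 1, $AZ-(Q,M)-BZ$. By Lemma 1 and (4), $\tau_1\le I(XY;M|Q)$, which proves the first bound.

**Two dimensions.** Now one law of $(A,B,Z)$ must serve for every $Q$. The following lemma, proved in Appendix A, makes the error exactly $\epsilon$ on each input.

**Lemma 3.** *There is a constant $C=C(\epsilon)$ with the following property. Let $M$ be a pseudotranscript, possibly with outputs $\bot$, such that $\max\mathrm{err}_M\le1/3$. Then one can jointly generate from $(X,Y)$ a pseudotranscript $M^*$ and a bit $Z$ such that $\Pr[Z\ne f(x,y)\mid x,y]=\epsilon$ for all $(x,y)$, and on every source*
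$$I(XY;M^*)\le C\,I(XY;M),\qquad I(A;B|M^*)\le I(A;B|M),\qquad H(Z|M^*)\le C\Pr[M\text{ outputs }\bot].$$

Take any $Q$ with $A-Q-B$. Given $Q=q$, choose $M$ with no output $\bot$, worst-case error at most $1/3$, and cost at most $\mathrm{pIC}^\times(f)+1$. Apply Lemma 3 and put $Q'=(Q,M^*)$. The law of $(A,B,Z)$ is the one in the theorem, whatever $Q$ was, and $AZ-Q'-BZ$. By Lemma 1 and (4), each of the first two coordinates of $Q'$ for $(AZ;BZ)$ exceeds that of $Q$ for $(A;B)$ by at most $C(\mathrm{pIC}^\times(f)+1)$. This proves the second bound.

**Three dimensions.** Put $k=\mathrm{IC}^\times(f)+1$. We first make the cost of a protocol insensitive to the input distribution, at the price of aborting. The proof is in Appendix A.

**Lemma 4.** *For every product distribution $\nu$, integer $j\ge1$ and $\delta\in(0,1)$, there is a pseudotranscript $M$ with*
- *$\max\mathrm{err}_M\le4^{-j}$;*
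- *$\Pr_\nu[M\text{ outputs }\bot]\le\delta$;*
- *$I_\mu(M)=O_\delta(jk)$ for every $\mu$ supported within the support of $\nu$.*

The main step is that aborts can be paid for in mutual information.

**Claim 1.** *For every source there is a pseudotranscript $M$ with $\max\mathrm{err}_M\le1/3$, cost $I(XY;M)=O(k)$, and*
$$I(A;B|M)\le I(A;B)-2C\Pr[M\text{ outputs }\bot].$$

To prove the claim, put $\delta=2^{-4C-2}$ and proceed in rounds. Let $h$ be the history before round $j$, let $\mu_h$ be the law of $(X,Y)$ given $h$, and let $\nu_h$ be the product of its marginals. Round $j$ runs the pseudotranscript of Lemma 4 for $(\nu_h,j,\delta)$. Call $h$ *exposing* if, under $\mu_h$, this round outputs $\bot$ with probability $a>1/2$. We stop after the round, and adopt its output, if that output is a bit or if $h$ is exposing.

On every input the error is at most $\sum_{j\ge1}4^{-j}=1/3$. Under the source, round $j$ is reached with probability at most $2^{1-j}$. By the chain rule the cost is at most $\sum_j2^{1-j}O(jk)=O(k)$.

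By Lemma 1, no round increases the conditional mutual information between $A$ and $B$. After an exposing history, the round outputs $\bot$ with probability $a$ under $\mu_h$ and at most $\delta$ under $\nu_h$. So Lemma 1 and data processing show that it lowers this mutual information by at least
$$a\log(1/\delta)-1\ge2C.$$
Sum over the rounds. The final output is $\bot$ only if an exposing history occurs, and the claim follows.

Finally, take an arbitrary $Q$. For each $q$, apply Claim 1 and then Lemma 3 to the source conditioned on $Q=q$. Put $Q'=(Q,M^*)$, and let $u$ be the overall probability that $M$ outputs $\bot$. Again $(A,B,Z)$ has the law in the theorem. By (5),
$$I(AZ;BZ|Q')\le I(A;B|Q)-2Cu+2Cu=I(A;B|Q).$$
By (4) and Lemma 1,
$$I(AZ;Q'|BZ)\le I(A;Q|B)+I(XY;M^*|Q)+1\le I(A;Q|B)+O(k),$$
and similarly with $A,B$ exchanged. Hence $\tau_3=O(k)$. ∎

## 4 Two-Dimensional Tension vs. Worst-Case Error

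We now construct sources on which a small $\tau_2$ yields a pseudotranscript that is cheap under one distribution and accurate under another.

Let $\nu$ be a product distribution, and let $\mu$ have the same support and satisfy $\mu\ge\theta\nu$, where $0<\theta<1$. On this support put
$$p(x,y)=\theta\,\nu(x,y)/\mu(x,y)\in(0,1].$$
Let $\mathcal P$ be the set of values of this function, and $p_*$ the smallest. Let $N=2^\ell>1/p_*$.

For each $p\in\mathcal P$, a *free gadget* consists of:
- a uniform point $W_p\in\mathbb F_N^2$;
- a uniform non-vertical line $V_p$ through $W_p$, whose slope we call $J_p$;
- an independent table $S_p=(S_p(j))_{j\in\mathbb F_N}$ of pairwise independent bits of mean $p$.

A *locked gadget* is a free gadget conditioned on $S_p(J_p)=1$.

To generate the source, draw $(X,Y)\sim\mu$ and set $P=p(X,Y)$. Given $(X,Y)$, draw the gadgets independently, with gadget $P$ free and all others locked. Let
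$$A=(X,\mathbf S,\mathbf W),\qquad B=(Y,\mathbf V),$$
where boldface collects the variables of all gadgets.

**Theorem 2.** *For this source, suppose $\Pr[Z\ne f(X,Y)]\le\epsilon$ and $\tau_2<r$. Then there is a pseudotranscript $M$ with*
$$I_\nu(M)\le\frac{2r+3}{\theta},\qquad \mathbb E_\mu\,\mathrm{err}_M\le\epsilon+\frac{18\,(r+2+\log|\mathcal X||\mathcal Y|)}{\log(p_*N)}.$$

*Proof.* When $A-Q-B$ we have $I(A;Q|B)=H(A|B)-H(A|Q)$. So by (4), the hypothesis gives for every such $Q$ a variable $Q'$ with
$$A-Q'-B,\quad H(Z|Q')=0,\quad H(A|Q')\ge H(A|Q)-r-1,\quad H(B|Q')\ge H(B|Q)-r-1.\tag{6}$$
We shall use (6) for two choices of $Q$.

Two distinct points lie on at most one line. Hence, if a point $W$ and a non-vertical line $V$ of slope $J$ are independent and always incident, one of them is constant. In either case,
$$H(W)+H(V)\le\ell,\qquad H(W)+2H(V)\le\ell+H(J).\tag{7}$$

Let $F=\prod_pS_p(J_p)=S_P(J_P)$. Then $\Pr[X=x,Y=y,F=1]=\theta\nu(x,y)$. Given $F=1$, the pair $(X,Y)$ has law $\nu$ and is independent of the gadgets, which are all locked. Also, given $\mathbf V$, the tuple $\mathbf W$ is independent of $(X,Y,\mathbf S)$ and has entropy $|\mathcal P|\ell$.

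**Revealing the lines.** Write $A_0=(X,\mathbf S)$. Under the law conditioned on $F=0$, let $\Gamma$ be the maximum of $H(A_0Y|E\mathbf V)$ over all $E$ with $A_0-E\mathbf V-Y$. Generate $E$ from $(A_0,Y,\mathbf V)$ so as to attain $\Gamma$ when $F=0$, and let $E$ be constant when $F=1$. Then $Q=(\mathbf V,F,E)$ satisfies $A-Q-B$, and
$$H(A|Q)+H(B|Q)=|\mathcal P|\ell+\theta H(A_0Y|\mathbf V,F=1)+(1-\theta)\Gamma.$$

Let $Q'$ be given by (6). Then $A_0-Q'\mathbf V-Y$. Since $F$ is a function of $(A_0,\mathbf V)$, we also have $A_0-Q'\mathbf VF-Y$. Using the first part of (7) for each gadget,
$$\begin{aligned}
H(A|Q')+H(B|Q')&\le H(\mathbf W|Q')+H(\mathbf V|Q')+H(A_0Y|Q'\mathbf V)\\
&\le|\mathcal P|\ell+1+H(A_0Y|Q'\mathbf VF)\\
&\le|\mathcal P|\ell+1+\theta H(A_0Y|Q'\mathbf V,F=1)+(1-\theta)\Gamma.
\end{aligned}$$
Comparing the two displays through (6) gives
$$\theta\,I(A_0Y;Q'|\mathbf V,F=1)\le2r+3.$$

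Let $M$ be $(Q',\mathbf V)$ under the law conditioned on $F=1$, with output $Z$. By (2) it is a pseudotranscript. Since $\mathbf V$ is independent of $(X,Y)$ under this law, $I_\nu(M)\le(2r+3)/\theta$. Its error is
$$\mathrm{err}_M(x,y)=\Pr[Z\ne f(x,y)\mid x,y,F=1].\tag{8}$$
It remains to show that conditioning on $F=1$ does little harm in (8).

**Revealing the point.** For a locked gadget $p$, let $\Gamma_p$ be the maximum of $H(S_pW_p|E)+2H(V_p|E)$ over all $E$ with $S_pW_p-E-V_p$. Let $E_p$ attain it, generated independently for each locked gadget. This time take $Q=(X,Y,W_P,(E_p)_{p\ne P})$. Then $A-Q-B$, and
$$H(A|Q)+2H(B|Q)=H(S_P|XY)+2\ell+\mathbb E\sum_{p\ne P}\Gamma_p.$$

Let $Q''$ be given by (6). The variables $A,B$ remain independent given $(Q'',X,Y)$. Condition on $X,Y$ and use subadditivity over the gadgets. Each locked gadget contributes at most $\Gamma_p$, and the second part of (7) applies to the free one. Thus
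$$H(A|Q'')+2H(B|Q'')\le H(X)+2H(Y)+H(S_P|Q''XY)+\ell+H(J_P|Q''XY)+\mathbb E\sum_{p\ne P}\Gamma_p.$$
The variables $S_P,J_P$ are independent both given $XY$ and given $Q''XY$, and $H(J_P|XY)=\ell$. Therefore (6) yields
$$I(S_PJ_P;Q''|XY)\le3r+3+2\log|\mathcal X||\mathcal Y|.\tag{9}$$

Fix $(x,y)$. By (2), $Q''$ is then a pseudotranscript on the independent pair $(S_P,J_P)$, and it determines $Z$. Conditioning on $F=1$ is conditioning on $S_P(J_P)=1$. By (3), Lemma 2 applies with $\kappa=1$ and $b=\frac12\log(p_*N)$. Applied to the event $Z=f(x,y)$, it gives
$$\mathrm{err}_M(x,y)\le\Pr[Z\ne f(x,y)\mid x,y]+\frac{3I(S_PJ_P;Q''|x,y)+9}{b}.$$
Average over $\mu$ and use (9). ∎

**Corollary 3.** *For every Boolean $f$ and fixed $\epsilon\in(0,1/2)$,*
$$\mathrm{pIC}^\times_{\rm avg}(f)-2\le\mathsf T_1(f)\le\mathrm{pIC}^\times_{\rm avg}(f),\qquad \mathsf T_2(f)+1=\Theta(\mathrm{pIC}^\times(f)+1).$$

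*Proof.* The upper bounds are in Theorem 1. For $\mathsf T_1$, take independent $X,Y$ with no side information, and any $Z$ of error at most $\epsilon$. A variable $Q$ attaining $T_{\sf Wyn}(XZ;YZ)$ is a pseudotranscript with output $Z$. By (4), its cost is $I(X;Q|Y)+I(Y;Q|X)\le\tau_1+2$.

For $\mathsf T_2$, put $r=\mathsf T_2(f)+1$, $\eta=(1/2-\epsilon)/4$ and $K=(2r+3)/\eta$. Fix a product distribution $\nu$. Given a distribution $\sigma$ on its support, apply Theorem 2 with $\mu=\eta\nu+(1-\eta)\sigma$ and $\theta=\eta$, using tables of independent bits. For large $N$ we get a pseudotranscript of $\nu$-cost at most $K$ and $\mu$-error at most $\epsilon+\eta$. Its $\sigma$-error is at most $\epsilon+2\eta=1/2-2\eta$.

The error vectors of pseudotranscripts of $\nu$-cost at most $K$ form a convex set, since we can choose between two of them with a recorded independent coin. By the minimax theorem, one of them has error at most $1/2-\eta$ throughout the support of $\nu$. Take the majority of $O(\eta^{-2})$ copies, and complete it outside the support. This shows $\mathrm{pIC}^\times(f)=O(r)$. ∎

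## 5 Tension Bounds for Three Functions

The upper bounds in this section come from Theorem 1 and three protocols, given in Appendix B. In the incidence function $\mathrm{INC}_n$, Alice has a point of $\mathbb F_{2^n}^2$, Bob has a non-vertical line, and the value is 1 if the point is on the line.

**Lemma 5.** *(a) $\mathrm{pIC}^\times_{\rm avg}(\mathrm{INC}_n)=O(1)$. (b) If $f$ has sign-rank at most 3, then $\mathrm{IC}^\times(f)=O(1)$. (c) $\mathrm{IC}^\times(\mathrm{DISJ}_n)=O(\sqrt n)$.*

**Theorem 4.** *For fixed $\epsilon\in(0,1/2)$, $\mathsf T_1(\mathrm{INC}_n)=O(1)$, whereas $\mathsf T_2(\mathrm{INC}_n)$ and $\mathsf T_3(\mathrm{INC}_n)$ are $\Theta(n)$. The lower bound holds for an explicit source on $O(n)$ bits.*

*Proof.* The upper bounds follow from Theorem 1, using Lemma 5(a) and the protocol in which Alice sends her input.

Let $s=2^n$, let $\nu$ be uniform, and let $\sigma$ be uniform on incident pairs. Put $p(x,y)=1/s$ on incident pairs and $p(x,y)=1$ elsewhere. Let $\mu=\theta\nu/p$, where $\theta=1/(2-1/s)\ge1/2$. Use the source of Section 4 with $N=s^c$, for a constant integer $c$. For the tables, let $S_p(j)$ indicate whether $aj+a'$ lies in a fixed set of size $pN$, with $a,a'$ uniform in $\mathbb F_N$. There are two gadgets, each described by $O(n)$ bits.

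Suppose some $Z$ of error at most $\epsilon$ has $\tau_2<r\le n$. For $c$ large enough, Theorem 2 gives $M$ with $I_\nu(M)\le4r+6$ and $\mu$-error at most $\epsilon/2+1/4$.

The indicator vector of a random line has $s^2$ entries of mean $1/s$, no two positively correlated. By (3) and Lemma 2,
$$\Pr\nolimits_\sigma[\text{output }0]\ge\Pr\nolimits_\nu[\text{output }0]-O((r+1)/n).$$
Consequently,
$$\mathbb E_\mu\mathrm{err}_M=\theta\Pr\nolimits_\sigma[\text{output }0]+\theta\Pr\nolimits_\nu[\text{output }1,\ \mathrm{INC}_n=0]\ge\tfrac12-2^{-n}-O((r+1)/n).$$
Since $\epsilon/2+1/4<1/2$, we get $r=\Omega(n)$. ∎

**Remark.** The side information can be absorbed into the inputs. This gives an explicit function on $O(n)$ bits whose one-dimensional bound is $O(1)$ on every distribution, and whose two-dimensional bound is $\Omega(n)$ on one distribution.

**Theorem 5.** *For fixed $\epsilon\in(0,1/2)$, every $f$ of sign-rank at most 3 has $\mathsf T_3(f)=O(1)$. In particular, there are functions on $O(n)$-bit inputs with $\mathsf T_3=O(1)$ that have discrepancy $2^{-\Omega(n)}$ under some distribution.*

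*Proof.* Combine Theorem 1 with Lemma 5(b). Hatami, Hosseini and Lovett [HHL22] construct functions on $O(n)$-bit inputs with sign-rank 3 and discrepancy $2^{-\Omega(n)}$. ∎

These functions have information complexity $\Omega(n)$, by the discrepancy bound of [BW12]. Theorem 5 also covers greater-than, for which [BW12] proves an $\Omega(\log n)$ bound.

**Theorem 6.** *For fixed $\epsilon\in(0,1/2)$, both $\mathsf T_2(\mathrm{DISJ}_n)$ and $\mathsf T_3(\mathrm{DISJ}_n)$ are $\Theta(\sqrt n)$.*

*Proof.* Theorem 1 and Lemma 5(c) give the upper bound. For the lower bound we may assume $n$ is a square. Let $\nu$ be uniform on pairs of $\sqrt n$-element sets. By [BFS86], there are constants $c_0,c_1\in(0,1)$ such that, for large $n$:
- the sets are disjoint with probability at least $c_0$;
- in every rectangle of measure at least $2^{-c_1\sqrt n}$, at least a $c_0$ fraction of the measure is on intersecting pairs.

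So Lemma 2 applies with $\kappa=c_0$ and $b=c_1\sqrt n$, where $\sigma$ is $\nu$ conditioned on intersection. Let $M$ have worst-case error at most $c_0^2/4$. Applying the lemma to the output "disjoint" gives
$$c_0^2/4\ge c_0^2/2-(3I_\nu(M)+9)/b.$$
Thus $\mathrm{pIC}^\times(\mathrm{DISJ}_n)=\Omega(\sqrt n)$, and Corollary 3 finishes the proof. ∎

## A Proofs of Lemmas 2, 3 and 4

*Proof of Lemma 2.* Write $M$ as in (2). Let $D_m$ be the divergence from $\nu$ of the posterior given $m$. It is the sum of the two marginal divergences, and $\sum_m\pi(m)D_m=I_\nu(M)$.

Obtain $\alpha'_m,\beta'_m$ from $\alpha_m,\beta_m$ by replacing values above $2^{b/3}$ with zero. By (1),
$$\mathbb E_\nu\alpha'_m\cdot\mathbb E_\nu\beta'_m\ge1-3(D_m+2)/b.$$
The product $\alpha'_m\beta'_m$ is the integral, over $(u,v)\in[0,2^{b/3}]^2$, of the indicator of the rectangle $\{\alpha'_m>u\}\times\{\beta'_m>v\}$. Integrating the hypothesis gives
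$$\mathbb E_\sigma[\alpha_m\beta_m]\ge\kappa\,\mathbb E_\nu\alpha'_m\,\mathbb E_\nu\beta'_m-2^{-b/3}\ge\kappa-(3D_m+9)/b.$$
Multiply by $\pi(m)$ and sum over $m\in E$. ∎

*Proof of Lemma 3.* We first construct a procedure that reads i.i.d. bits, each equal to an unknown bit $z$ with an unknown probability at least $2/3$. It will output $z$ with probability exactly $1-\epsilon$, using at most $C(\epsilon)$ reads in expectation.

We use Theorem 1 of [Hub16]: for $a>1$, coins of unknown bias $d\le1/(2a)$ can be turned into a coin of bias exactly $ad$, with at most $19a$ flips in expectation.

Put $\gamma=1-2\epsilon$ and $a=2/(1-\gamma^2)$. By taking majorities, assume each bit is wrong with probability $w\le1/(4a)$. Two fresh bits differ with probability $d=2w(1-w)\le1/(2a)$, so we can flip coins of bias $ad$. Draw $T\ge0$ with
$$\Pr[T=t]=\gamma\binom{2t}{t}(2a)^{-t}.$$
Since $\sum_t\binom{2t}{t}u^t=(1-4u)^{-1/2}$, this is a distribution with finite mean. Flip $T$ coins of bias $ad$. They are all heads with probability $\gamma/\sqrt{1-2d}=\gamma/(1-2w)$. In that case output a fresh input bit, and otherwise a uniform bit. The probability of being right exceeds that of being wrong by exactly $\gamma$, as required.

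We may assume the procedure reads at least once. After averaging out its internal coins, its decisions depend only on the bits read so far. Feed it the outputs of independent copies $M_1,M_2,\dots$ of $M$, replacing $\bot$ by $f(X,Y)$, and let $Z$ be the result. Let $M^*$ list the copies read, up to and including the first that outputs $\bot$. If none does, $M^*$ also includes $Z$.

The probabilities of $M^*$ factorize, so it is a pseudotranscript. Given $M_1$, so is the rest of it. Lemma 1 thus gives $I(A;B|M^*)\le I(A;B|M)$.

Given $(x,y)$, whether a copy is read is independent of its value. So some copy outputs $\bot$ with probability at most $C\Pr[M\text{ outputs }\bot]$. Otherwise $M^*$ determines $Z$, which proves the bound on $H(Z|M^*)$.

For the cost, compare the law of $M^*$ given $(x,y)$ with the sub-probability law obtained by drawing the copies from the marginal $p_M$. The log-likelihood ratio is the sum of $\log(p(M_i|x,y)/p_M(M_i))$ over the listed copies. By Wald's identity its mean is at most $C\,D(p_{M|x,y}\|p_M)$. Averaging over $(x,y)$ gives $I(XY;M^*)\le C\,I(XY;M)$. ∎

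*Proof of Lemma 4.* We work on the support of $\nu$, and complete the construction outside it. Start with a protocol of worst-case error at most $1/3$ and $\nu$-cost at most $k-1/2$.

**Smoothing.** Replace each bit by many copies, each flipped independently with probability $1/3$. Both parties continue with the majority value. As the number of copies grows, the new transcript approaches, in total variation on each input, a randomized function of the old one. The inputs have a fixed finite alphabet, so mutual information with them is uniformly continuous. We obtain a protocol $\Pi$ with error at most $0.35$ and cost at most $k$, in which every bit has conditional probability in $[1/3,2/3]$.

**Giving up.** Use the notation (2) for the prefixes $m$ of $\Pi$. The factor $\alpha_m(x)$ changes only when Alice speaks, and at most doubles with each bit. Put $K=20(k+2)/\delta$.

Once $\alpha_m(x)>2^K$, Alice silently gives up: she draws all her later bits from $\pi(\cdot|m)$, which freezes her factor. Bob does the same with $\beta_m(y)$. At the end each announces whether they gave up, and the output is $\bot$ if either did.

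The new protocol agrees with $\Pi$ until someone gives up, so its error is at most $0.35$. On every input, the probability of a transcript $m$ with any two given announcements is at most $2^{2K+4}\cdot\pi(m)/4$. Hence its cost is at most $2K+4$ under every $\mu$.

Fix $x$, and stop $\Pi$ when $\alpha_m(x)$ first exceeds $2^K$, or at the end. For the stopped transcript, the likelihood ratio between its law given $x$ and its law under $\pi$ is $\alpha_m(x)$. By (1) and data processing, Alice's threshold is crossed with $\nu$-probability at most $(I(X;\Pi)+1)/K$. The same holds for Bob. Since $I(X;\Pi)+I(Y;\Pi)\le k$, the output is $\bot$ with probability at most $\delta/20$.

**Amplifying.** Run $t$ independent copies. Output a bit if more than half of them output it, and $\bot$ otherwise. For $t=O(j+\log(1/\delta))$, Hoeffding's inequality shows that on each input, at least $0.4t$ copies are wrong with probability at most $\min(4^{-j},\delta/2)$. This bounds the error.

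The output $\bot$ requires either that event or at least $0.1t$ outputs $\bot$. By Markov's inequality the latter has $\nu$-probability at most $\delta/2$. The cost is at most $t(2K+4)$. ∎

## B Proof of Lemma 5

Fix a product distribution $\nu$. In each case it suffices to bound the expected communication under $\nu$.

**(a) Incidence.** Call an input *heavy* if its marginal probability exceeds $\delta=\epsilon^2/2$, and *light* otherwise. A party with a heavy input sends its index among the heavy inputs, and the other gives the answer. If both inputs are light, they output 0. This uses $O(\log(1/\epsilon))$ bits.

For a light line $y$, let $w(y)$ be the mass of the light points on it, and let $w(y)=0$ for heavy $y$. The error is $\mathbb E\,w(Y)$. Now $\mathbb E\,w(Y)^2$ is the probability that two independent points are light and both lie on $Y$, with $Y$ light. Equal points contribute at most $\delta$. Distinct points determine the line, so they also contribute at most $\delta$. The error is therefore at most $\sqrt{2\delta}=\epsilon$.

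**(b) Sign-rank 3.** Here $f(x,y)$ is given by the sign of a nonzero inner product $\langle u_x,v_y\rangle$ in $\mathbb R^3$. Perturb the vectors into general position, and let Alice send the sign of her third coordinate. It remains to decide on which side of Bob's line her point lies, where no three of her possible points are collinear. We use the partition of [Wil82].

In each round, consider $\nu_X$ conditioned on the points still possible. If some point has mass at least $1/20$, Alice says whether it is hers, and if so Bob gives the answer.

Otherwise, spread each point over a disc so small that no line meets three discs. By the ham-sandwich theorem, two lines cut this measure into four equal quadrants. They meet at most four discs, so each open quadrant contains points of total mass at least $1/4-4/20=1/20$. Bob's line misses one of the open quadrants. He names it and its side, and Alice says whether her point is in it.

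Each round uses $O(1)$ bits and, by independence, ends the protocol with probability at least $1/20$. An unsuccessful round removes a point from the support. If the support is exhausted, Alice sends her input. The protocol is finite, never errs, and has expected length $O(1)$.

**(c) Disjointness.** We adapt the approach of [BFS86, BGK15], at first with public coins. We use the protocol of [HW07]. For sets of size at most $s$, it uses $O(s)$ bits, never certifies intersecting sets as disjoint, and certifies disjoint sets with probability at least $1/2$.

We first build a test for an interval $L$ of $m$ coordinates, with a parameter $\eta\le1/24$. Bob starts with $S_B=L$. Call a set $x'$ *useful* if $x'\cap y\cap L=\emptyset$ and $|x'\cap S_B|>\sqrt m$. While a sample from $\nu_X$ is useful with probability at least $\eta$, he names the first useful set in a fresh public sequence of samples, and removes its elements from $S_B$. There are at most $\sqrt m$ steps, each of $O(\log(1/\eta))$ expected bits. Alice obtains $S_A$ in the same way.

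We always have $x\cap y\cap L=(x\cap S_B)\cap(y\cap S_A)$. If both sets on the right have size at most $\sqrt m$, the parties run [HW07] on them $\lceil\log(1/\eta)\rceil$ times.

The test never gives a false certificate, and uses $O(\sqrt m\log(1/\eta))$ expected bits on every input. Since $S_B$ is independent of $X$, the stopping rule gives
$$\Pr[X\cap Y\cap L=\emptyset,\ |X\cap S_B|>\sqrt m]\le\eta,$$
and likewise for $S_A$. So the probability that the sets are disjoint on $L$ but receive no certificate is at most $3\eta$.

Assume $n$ is a power of two, and use $\eta=4^{-j}/24$ for dyadic intervals of depth $j$. Test $[n]$, and output "disjoint" if it is certified. Otherwise descend: test the left half of the current interval, and move right if it is certified and left if not. At a single coordinate, output "intersecting" if both sets contain it, and $\bot$ otherwise.

This protocol never errs. Give every dyadic interval its own coins. The output is $\bot$ only if some interval on which the sets are disjoint would receive no certificate. That has probability at most $\sum_{j\ge0}2^j\cdot3\cdot4^{-j}/24=1/4$. The expected length is $\sum_jO((j+1)\sqrt{n/2^j})=O(\sqrt n)$.

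Cut the protocol off at four times this bound, with output $\bot$, and fix the public coins. We get a deterministic protocol of length $O(\sqrt n)$ that never errs and outputs $\bot$ with $\nu$-probability at most $1/2$. Conditioned on a leaf, the inputs are still independent, so after $\bot$ we can repeat the construction. After $n$ repetitions, or at a leaf of probability zero, Alice sends her input. The resulting protocol is correct on every input and has expected length $O(\sqrt n)$ under $\nu$. ∎
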